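\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Optimal control with two time-delays and linear growth:\\
an arithmetic trichotomy for a harmonic oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a class of convex homogeneous costs of linear growth in which a
nonnegative scalar control appears with two different delays. The dynamics is
linear and undelayed, and the horizon is both the sum of the delays and a period
of the free motion. For commensurable delays, finitely many impulses are optimal.
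For Diophantine delay ratios, an open cone of targets has a unique optimal
control, which is smooth, and the penalty method converges to it with all
derivatives. The main result settles the existence problem for a harmonic
oscillator with geometric-mean cost and prescribed total control. For every
irrational ratio and every interior target, an explicit continued fraction series
decides whether optimal controls are integrable functions, singular continuous
measures, or dense trains of impulses.
\end{abstract}


\section{Introduction}

Control problems with incommensurable time delays cannot in general be rewritten
as undelayed problems of higher dimension. Necessary conditions \cite{BV} and a
relaxation theory for bounded controls \cite{WZ} are nevertheless available for
them, and impulsive extensions of delay systems are studied in \cite{FMV}.
Incommensurability usually appears as a source of irregularity \cite{Sku}.

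Benharrat and Torres \cite{BT} argued that the delays of a problem should be
allowed to differ. They proposed to obtain optimal controls by penalizing the
dynamics, an idea that goes back to \cite{Bal}, and announced an extension to
delayed controls. Their cost is convex, has bounded gradient, and is bounded
below by a multiple of $|u|$. The proof of \cite[Theorem~3.3]{BT} needs an $L^2$
bound on the controls, while linear growth gives only an $L^1$ bound. (The bound
on the cost itself, also assumed there, is incompatible with coercivity and must
be dropped.) The difficulty is real: without delays, minimum-fuel problems are
solved by finitely many impulses \cite{Neu}. Can different delays restore the
existence of ordinary optimal controls, and to what does the penalty method
converge?

We answer both questions for a family of problems with two control delays
$\tau_1,\tau_2$. The horizon is $\tau_1+\tau_2=1$, the shortest one on which the
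delays can link an instant to infinitely many others, and the free motion is
$1$-periodic. Our model problem is
\begin{equation}
\label{model}
\begin{gathered}
\min\int_0^1\Bigl(3u(t)-2\sqrt{u(t)u(t-\tau_1)}-2\sqrt{u(t)u(t-\tau_2)}\Bigr)dt,
\qquad u\ge0,\quad u=0\text{ for }t<0,\\
\dot x_1=u,\quad \dot z=2\pi iz+u,\qquad (x_1,z)(0)=(0,0),\quad (x_1,z)(1)=(1,r),
\end{gathered}
\end{equation}
where $0<r<1$. Let $\tau_1$ be irrational, with convergents $p_n/q_n$, and put
\begin{equation}
\label{series}
S(\lambda)=\sum_{n\ge1}\Bigl(\frac{q_{n+1}}{q_n}\Bigr)^4\lambda^{2q_n},
\qquad \beta=\limsup_{n\to\infty}\frac{\log q_{n+1}}{q_n}.
\end{equation}
The series has radius of convergence $e^{-2\beta}$. The target determines a
multiplier $\lambda$, which runs through $(0,\infty)$ as $r$ runs through $(0,1)$.
We prove that \eqref{model} has a solution in $L^1$ if and only if
$S(\lambda)<\infty$. If $S(1/\lambda)<\infty$, the optimal control consists of
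impulses at a dense set of times. In all other cases it is singular continuous,
so that the optimal $x_1$ is a strictly increasing devil's staircase.

The proof identifies optimal controls with ground states of the almost Mathieu
operator, through a formula of Donsker--Varadhan type \cite{DV}. The number
$e^{2\beta}$ is known in the spectral theory of that operator. At phase zero, Liu
proved localization for $\lambda>e^{2\beta}$ \cite{Liu1} and absence of
eigenvalues for $1<\lambda<e^{2\beta}$ \cite{Liu2}, as predicted in \cite{AJ};
see \cite{Cum,Com} for other phases. We need two further facts, which we have not
found in the literature: an exact criterion for the top of the spectrum to be an
eigenvalue, valid also on the line $\lambda=e^{2\beta}$, and uniqueness of the
ground state among all measures for $\lambda\neq1$. We obtain both by applying
Jitomirskaya's interpolation method \cite{J99} to a Fej\'er--Riesz square root of
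the determinants.

Section~\ref{sec:cv} treats a delayed problem of the calculus of variations and
classifies its generalized minimizers (Theorem~\ref{th:cv}).
Section~\ref{sec:oc} turns to optimal control and the penalty method. There we
prove an existence theorem for general costs and systems of our class with
Diophantine delays (Theorem~\ref{th:kam}), and then solve \eqref{model}
(Theorem~\ref{th:main}). Section~\ref{sec:conc} contains conclusions.


\section{Calculus of variations with two time delays}
\label{sec:cv}

Let $\tau_1,\tau_2>0$ with $\tau_1+\tau_2=1$, and put $\alpha=\tau_1$. For
$0\le u\in L^1(0,1)$, extended by zero to $t<0$, define
$$
J(u)=\int_0^1 l\bigl(u(t),u(t-\tau_1),u(t-\tau_2)\bigr)dt,
\qquad l(c,c_1,c_2)=\gamma c-g(c_1,c)-g(c,c_2).
$$
Given $\lambda\ge0$, we consider the problem
\begin{equation}
\label{cv}
\min\ J(\dot x)-2\lambda\int_0^1\cos(2\pi t)\,\dot x(t)\,dt
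\end{equation}
over nondecreasing absolutely continuous functions with $x=0$ for $t\le0$ and
$x(1)=1$. The cost satisfies the following assumptions:
\begin{itemize}
\item[$(A_1)$] $g:[0,\infty)^2\to[0,\infty)$ is continuous, concave, positively
homogeneous of degree one and zero on both axes, and $\gamma>g(1,1)$;
\item[$(A_2)$] in the open quadrant, $g$ is $C^\infty$ and
$\partial_1\partial_2g>0$.
\end{itemize}
Examples are $g(v,w)=2\sqrt{vw}$ and $g(v,w)=vw/(v+w)$. For the second one, $l$
is Lipschitz and $l\ge(\gamma-2)c$.

We identify $[0,1)$ with $\T=\R/\Z$, write $e(t)=e^{2\pi it}$, and denote by
$\|t\|$ the distance from $t$ to $\Z$. For functions and measures on $\T$ we put
$f^\pm(t)=f(t\pm\alpha)$ and $\mu^\pm(X)=\mu(X\pm\alpha)$. All measures are
finite and nonnegative. With $\nu=\mu+\mu^+$, let
$$
G(\mu)=\int_\T g\Bigl(\frac{d\mu}{d\nu},\frac{d\mu^+}{d\nu}\Bigr)d\nu,
\qquad J(\mu)=\gamma\mu(\T)-G(\mu).
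$$

\begin{lemma}
\label{lem:relax}
Under $(A_1)$ we have $J(u\,dt)=J(u)$. The extended functional is convex and
weak$^*$ lower semicontinuous, and $J(\mu)\ge(\gamma-g(1,1))\mu(\T)$. The
mollifications $\mu_\varepsilon$ of $\mu$ satisfy $J(\mu_\varepsilon)\to J(\mu)$.
\end{lemma}

\begin{proof}
Since $g$ vanishes on the axes, the two delayed terms of $l$ give the integrals
of $g(u,u^+)$ over $[0,\tau_2]$ and over $[\tau_2,1]$. Convexity and
semicontinuity are classical for sublinear functions of measures
\cite[Section~2.6]{AFP}. Jensen's inequality gives $G(\mu)\le g(1,1)\mu(\T)$ and
$G(\mu_\varepsilon)\ge G(\mu)$, and the remaining claims follow.
\end{proof}

In the rest of this section, $g(v,w)=2\sqrt{vw}$ and $\alpha$ is irrational.

\begin{definition}[Generalized minimizers]
We denote by $\M_\lambda$ the set of probability measures on $\T$ that maximize
$\mathcal E_\lambda(\mu)=G(\mu)+2\lambda\int\cos(2\pi t)\,d\mu$.
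\end{definition}

By Lemma~\ref{lem:relax}, $\M_\lambda$ is nonempty, and $x$ solves \eqref{cv} if
and only if $\dot x\,dt\in\M_\lambda$.

The almost Mathieu operator acts on $\ell^2(\Z)$ by
$$
(H_{\lambda,\theta}\psi)_k=\psi_{k+1}+\psi_{k-1}
+2\lambda\cos2\pi(\theta+k\alpha)\,\psi_k .
$$
Its spectrum does not depend on $\theta$. Let $E=E(\lambda)$ be the maximum of
the spectrum. A \emph{solution at phase $\theta$} is any sequence with
$H_{\lambda,\theta}\psi=E\psi$. For $a<b$, let $D_\theta(a,b)$ be the determinant
of $E-H_{\lambda,\theta}$ restricted to $\{a+1,\dots,b-1\}$, with
$D_\theta(a,a+1)=1$, and put $D_\theta(a,a)=0$. Then $D_\theta(a,b)>0$ for $a<b$.
Indeed, $E-H_{\lambda,\theta}\ge0$, so a null vector of a restriction would be a
finitely supported solution. By Cramer's rule, every solution at phase $\theta$
satisfies
\begin{equation}
\label{cramer}
D_\theta(a,b)\psi_k=D_\theta(k,b)\psi_a+D_\theta(a,k)\psi_b,\qquad a\le k\le b.
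\end{equation}

\begin{lemma}[Optimality condition of Euler--Lagrange type]
\label{lem:EL}
There is a Borel function $m=m_\lambda$ on $\T$, with
$(E+2\lambda)^{-1}\le m\le E+2\lambda$, such that
\begin{equation}
\label{ricc}
m+1/m^-+2\lambda\cos2\pi t=E\quad\text{for all }t.
\end{equation}
The maximum of $\mathcal E_\lambda$ is $E(\lambda)$, and a probability measure
belongs to $\M_\lambda$ if and only if $\mu^+=m^2\mu$.
\end{lemma}

\begin{proof}
The ratios $R_b(t)=D_t(1,b)/D_t(0,b)$ satisfy $R_1=0$ and
$R_{b-1}+1/R_b^-+2\lambda\cos2\pi t=E$. They increase with $b$, by induction, and
their limit is the required function. From $2\sqrt{vw}\le mv+w/m$ we get
$G(\mu)\le\int(m+1/m^-)\,d\mu$. Thus $\mathcal E_\lambda(\mu)\le E$, with
equality exactly when $\mu^+=m^2\mu$. Finally, for a unit vector $f\ge0$ in
$\ell^2$, the measure $\sum f_k^2\delta_{k\alpha}$ gives the value
$\langle H_{\lambda,0}f,f\rangle$, whose supremum is $E$.
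\end{proof}

Let $\psi^t$ be the positive solution at phase $t$ given by $\psi_0^t=1$ and
$\psi^t_{k+1}=m(t+k\alpha)\psi^t_k$. Every $\mu\in\M_\lambda$ satisfies
\begin{equation}
\label{conf}
\mu(X+k\alpha)=\int_X(\psi_k^t)^2\,d\mu(t),\qquad k\in\Z .
\end{equation}
In particular, $\mu$ has full support. The next lemma adapts Aubry duality
\cite{AA} to these measures.

\begin{lemma}
\label{lem:dual}
Let $\lambda>0$, and let $\phi$ be the unique even solution at phase $0$ with
$\phi_0=1$.
\begin{enumerate}
\item $E(\lambda)=\lambda E(1/\lambda)$. If $\M_{1/\lambda}$ has only one
element, then so does $\M_\lambda$.
\item The sequence $\phi$ is positive definite, and $0<\phi_k\le1$.
\item The following are equivalent: {\rm(a)} $\phi\in\ell^2$; {\rm(b)} some
element of $\M_\lambda$ has an atom; {\rm(c)} some element of $\M_{1/\lambda}$
has a nonzero absolutely continuous part. In that case, after normalization,
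$\sum\phi_k^2\delta_{k\alpha}\in\M_\lambda$ and
$|\sum\phi_ke(kt)|^2dt\in\M_{1/\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) For a real unit vector $f\in\ell^2$ and $F(t)=\sum f_ke(kt)$,
\begin{equation}
\label{fourier}
\langle H_{\lambda,\theta}f,f\rangle
=\int2\cos(2\pi t)|F|^2dt+2\lambda\,\mathrm{Re}\Bigl(e(\theta)\int F^+\bar F\,dt\Bigr)
\le\lambda\,\mathcal E_{1/\lambda}(|F|^2dt).
\end{equation}
Hence $E(\lambda)\le\lambda E(1/\lambda)$, and equality follows by symmetry.

Let $\mu\in\M_\lambda$. On $L^2(\mu)$ the operators $Uf=mf^+$ and $Zf=e(t)f$ are
unitary, $Z^{-1}UZ=e(\alpha)U$, and $(U+U^{-1}+\lambda Z+\lambda Z^{-1})1=E1$.
Write $U=e(\Theta)$, so that $Zf(\Theta)Z^{-1}=f^-(\Theta)$ for bounded Borel $f$
on $\T$. Let $\nu$ be the spectral measure of $\Theta$ for the vector $1$, and
let $w=m_{1/\lambda}$. By \eqref{ricc} for $1/\lambda$,
$$
\bigl\|w(\Theta)^{1/2}1-w(\Theta)^{-1/2}Z^{-1}1\bigr\|_{L^2(\mu)}^2
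=\bigl\langle\bigl[(w+1/w^-)(\Theta)-Z-Z^{-1}\bigr]1,1\bigr\rangle=0 .
$$
Thus $Z^{-1}1=w(\Theta)1$. This gives $\int fw^2d\nu=\int f^-d\nu$, so
$\nu\in\M_{1/\lambda}$. It also gives
$\int e(-kt)\,d\mu=\int\prod_{j=0}^{k-1}w(s+j\alpha)\,d\nu(s)$ for $k\ge1$, so
$\nu$ determines $\mu$.

2) The operator $M=H_{\lambda,0}+2+2\lambda$ preserves nonnegative sequences. It
also preserves positive definite ones, because on the Fourier side it maps $\nu$
to $(2\cos2\pi t+2+2\lambda)\nu+\lambda(\nu^++\nu^-)$. The sequences $f$ with
both properties and $f_0=1$ are even, and they form a convex set which is compact
in the product topology. By the Schauder--Tychonoff theorem, $f\mapsto Mf/(Mf)_0$
has a fixed point there. It satisfies $H_{\lambda,0}f=E'f$ for some $E'$, and is
therefore strictly positive. Since $f$ is bounded, $E'$ lies in the spectrum by
Shnol's theorem. Summing
$2v_kv_{k+1}\le v_k^2f_{k+1}/f_k+v_{k+1}^2f_k/f_{k+1}$ shows that $E\le E'$.
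Hence $E'=E$ and $f=\phi$.

3) If (a) holds, the two measures attain the maximal values, the second one by
\eqref{fourier}. So (b) holds. If $\mu\in\M_\lambda$ has an atom at $\theta$,
then $\psi^\theta\in\ell^2$ by \eqref{conf}, and \eqref{fourier} gives (c). Assume
(c). The relation $\nu^+=w^2\nu$ passes to the absolutely continuous part
$F^2dt$ of $\nu$, where $F\ge0$. Thus $F^+=wF$, and
$\lambda(F^++F^-)+2\cos(2\pi t)F=E(\lambda)F$. The real parts of the Fourier
coefficients of $F$ form an even $\ell^2$ solution at phase $0$ which is positive
at $k=0$. This proves (a).
\end{proof}

We now estimate $\phi$ for $\lambda>1$. Write $p/q=p_n/q_n$, $q'=q_{n+1}$ and
$\omega=q\alpha-p$. Recall that $1/(2q')<|\omega|<1/q'$, and that
$\|k\alpha\|\ge|\omega|$ for $0<|k|<q'$. The notation $X\lesssim Y$ means
$X\le e^{o(q)}Y$ as $n\to\infty$. All estimates are uniform in the phases, in the
sites, and in $\lambda$ on compact subsets of $(1,\infty)$. A tilde indicates
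that $\alpha$ is replaced by $p/q$, with $E$ unchanged. We use three known facts.
\begin{itemize}
\item[$(F_1)$] $|D_\theta(a,b)|+|\tilde D_\theta(a,b)|\lesssim\lambda^{b-a}$ for
$0\le b-a\le2q$. Indeed, by \cite[Corollaries~2 and~3]{BJ}, for each
$\varepsilon>0$ the transfer matrices of some length $\ell$ have norm less than
$(\lambda e^\varepsilon)^\ell$ at all phases. This persists under small changes
of $(\alpha,\lambda,E)$, and the determinants are entries of transfer matrices.
\item[$(F_2)$] For any $\theta$, the product of $|e(\theta)-e(k\alpha)|$ over $q$
consecutive integers $k$, with the smallest factor omitted, is at least $q^{-C}$
\cite[Lemma~9.7]{AJ}.
\item[$(F_3)$] For the frequency $p/q$, the transfer matrix over one period has
trace $\mathrm{tr}(\theta)=\Delta(E)-2\lambda^q\cos2\pi q\theta$, where $\Delta$
is a monic polynomial independent of $\theta$ (Chambers' formula \cite{Cha},
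valid for all $\lambda>0$).
\end{itemize}
Put
$$
\rho=\lambda^{-q/5},\qquad \sigma=\lambda^{-q/6},\qquad
\varepsilon_n=\lambda^{-q}(q'/q)^2,\qquad d=D_0(0,q),\qquad h_k=D_0(k,q)/d,
$$
so that $S(1/\lambda)=\sum\varepsilon_n^2$. Call a phase $\theta$ \emph{resonant}
if $\|\theta-k\alpha\|\le\rho$ for some $|k|<q$. Call the index $n$
\emph{exceptional} if $|\omega|\le\rho$.

\begin{lemma}
\label{lem:est}
Let $\lambda>1$, let $n$ be large, and let $\psi$ be a positive solution at phase
$\theta$.
\begin{enumerate}
\item For $0\le k\le q$ we have $h_k\le\phi_k$, $h_k\lesssim\lambda^{-k}$ and
$\phi_k\lesssim\lambda^{-k}+\lambda^{k-q}\phi_q$.
\item If $\theta$ is not resonant, then
$\psi_0\le\lambda^{-q/11}\max_{|k|\le2q}\psi_k$.
\item If $n$ is exceptional and $|\theta|\le2\rho$, then
$|\psi_k-h_k\psi_0-h_{q-k}\psi_q|\le\sigma(\psi_0+\psi_q)$ for $0\le k\le q$.
\item If $n$ is exceptional, then $\phi_q\ge\frac1{50}\min(1,\varepsilon_n)$ and
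$$
\phi_{jq}\le\varepsilon_nj^{-2}\max(\phi_{(j-1)q},\phi_{(j+1)q}),
\qquad 1\le j\le2\rho/|\omega| .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\theta\mapsto D_\theta(0,\ell)$ is a positive trigonometric
polynomial of degree $\ell-1$, whose top coefficient has modulus
$\lambda^{\ell-1}$. By the Fej\'er--Riesz theorem it equals $|Q(e(\theta))|^2$,
where $Q$ has degree $\ell-1$ and all its zeros lie in the unit disc. The extreme
coefficients of $Q$ satisfy
$|Q_{\ell-1}|^2\ge|Q_{\ell-1}Q_0|=\lambda^{\ell-1}$. Lagrange's formula for
$Q_{\ell-1}$ now gives, for any distinct $\theta_1,\dots,\theta_\ell\in\T$,
\begin{equation}
\label{lagr}
\lambda^{(\ell-1)/2}\le\sum_{j=1}^{\ell}
\frac{D_{\theta_j}(0,\ell)^{1/2}}{\prod_{i\ne j}|e(\theta_j)-e(\theta_i)|}.
\end{equation}
Translation and reflection give
$D_\theta(a,b)=D_{\theta+a\alpha}(0,b-a)=D_{-\theta}(-b,-a)$. Since
$\phi\le\phi_0=1$, formula \eqref{cramer} yields
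\begin{equation}
\label{peak}
D_0(a,b)\le D_0(0,b)+D_0(0,-a),\qquad a\le0\le b.
\end{equation}

1) Apply \eqref{lagr} with $\ell=q$ and the nodes $a\alpha$, $-q<a\le0$. By
$(F_2)$ and \eqref{peak}, $D_0(0,b)\gtrsim\lambda^q$ for some $1\le b\le q$. By
$(F_1)$, $q-b=o(q)$. The three-term recurrence and positivity give
$D_0(0,k)\le(E+2\lambda)D_0(0,k+1)$ for all $k\ge0$. Hence
\begin{equation}
\label{dlow}
d\gtrsim\lambda^q .
\end{equation}
The claims follow from $(F_1)$ and the identity $\phi_k=h_k+\phi_qD_0(0,k)/d$.

2) Take $\ell=2q$ and the nodes $a\alpha$ and $\theta+a\alpha$, where
$-3q/2\le a<-q/2$. By $(F_2)$ and nonresonance, every denominator in
\eqref{lagr} is $\gtrsim\rho$. So the determinant at some node is
$\gtrsim\lambda^{2q}\rho^2=\lambda^{8q/5}$. By \eqref{peak},
$D_0(a,a+2q)\lesssim\lambda^{3q/2}$. Therefore
$D_\theta(a,a+2q)\gtrsim\lambda^{8q/5}$ for some $a$ in the range, and
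\eqref{cramer} gives $\psi_0\lesssim\lambda^{-q/10}(\psi_a+\psi_{a+2q})$.

3) We have $D_\theta(0,k)=D_{-\theta-\omega}(q-k,q)$. Bernstein's inequality for
trigonometric polynomials, $(F_1)$ and \eqref{dlow} give
\begin{equation}
\label{near}
|D_\theta(k,q)/d-h_k|+|D_\theta(0,k)/d-h_{q-k}|\lesssim\rho .
\end{equation}
Since $h_0=1$ and $h_k\le1$, the claim follows from \eqref{cramer} with
$(a,b)=(0,q)$.

4) Let $P(\theta)=D_\theta(-q,q)$. This function is even, and $P(0)=2d\phi_q$ by
\eqref{cramer}. For $|k|\le q$, the potentials with frequencies $\alpha$ and
$p/q$ differ by $O(\rho)$. Changing one diagonal entry at a time, we get
$$
|D_\theta(a,b)-\tilde D_\theta(a,b)|
\le C\rho\sum_{a<k<b}|D_\theta(a,k)\tilde D_\theta(k,b)|\lesssim\rho\lambda^{b-a},
\qquad -q\le a<b\le q .
$$
By Bernstein's inequality, the bound $\lesssim\rho\lambda^{b-a}$ also holds for
second derivatives in $\theta$. The Cayley--Hamilton theorem gives
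$\tilde P(\theta)=\tilde D_\theta(0,q)\,\mathrm{tr}(\theta)$. Here
$\tilde D_0(0,q)=(1+o(1))d$, and $P(0)\le2d$ implies
$|\mathrm{tr}(0)|\lesssim\rho\lambda^q$. By $(F_3)$, $\mathrm{tr}'(0)=0$ and
$\mathrm{tr}''(0)=8\pi^2q^2\lambda^q$. Thus $P''(0)$ differs from
$\tilde D_0(0,q)\,\mathrm{tr}''(0)$ by terms $\lesssim\rho\lambda^{2q}$, which
are negligible by \eqref{dlow}. As $|P^{(4)}|\lesssim\lambda^{2q}$, Taylor's
formula gives
$$
P(\theta)/d=2\phi_q+(1+o(1))\,4\pi^2q^2\lambda^q\theta^2,\qquad|\theta|\le2\rho .
$$
The sequence $\phi_{jq+\cdot}$ is a solution at phase $j\omega$. Applying
\eqref{cramer} to it on $(-q,q)$ and using \eqref{near}, we obtain
$$
(2\phi_q+\kappa j^2)\,\phi_{jq}=(1+o(1))\bigl(\phi_{(j-1)q}+\phi_{(j+1)q}\bigr),
\qquad\kappa=4\pi^2q^2\omega^2\lambda^q .
$$
Since $\pi^2\le\kappa\varepsilon_n\le4\pi^2$, this gives the upper bound. For
$j=1$ it gives $\phi_q\ge(1-o(1))/(2+\kappa)$, and the lower bound follows.
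\end{proof}

\begin{proposition}
\label{prop:l2}
For $\lambda>1$, we have $\phi\in\ell^2$ if and only if $S(1/\lambda)<\infty$. If
$\lambda>e^{2\beta}$, then $\phi_k\le Ce^{-c|k|}$, with $C,c>0$ locally uniform
in $\lambda$.
\end{proposition}

\begin{proof}
If $n$ is not exceptional, then $q'<\lambda^{q/5}$ and
$\varepsilon_n\le\lambda^{-3q/5}$. Together with the lower bound in item~4 of
Lemma~\ref{lem:est}, this shows that $\phi\in\ell^2$ implies
$\sum\varepsilon_n^2<\infty$.

For the converse, let $\Sigma_n=\sum_{0\le y<q/2}\phi_y^2\ge1$. It suffices to
prove that, for large $n$,
\begin{equation}
\label{block}
\Sigma_{n+1}-\Sigma_n=\sum_{q/2\le y<q'/2}\phi_y^2
\le C(\varepsilon_n^2+\sigma)\Sigma_n .
\end{equation}
If $q'\le4q$, item~1 at the index $n+1$ gives $\phi_y\lesssim\lambda^{-y}$ in
this range, and \eqref{block} holds. So let $q'>4q$, and put
$j_*=\lfloor\rho/|\omega|\rfloor$. This number is zero unless $n$ is exceptional.
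We cover the range of summation by three intervals.

First consider $(j_*+1)q\le y\le3q'/4$. We claim that $y\alpha$ is not resonant.
Otherwise $\|z\alpha\|\le\rho$ for some $z$ with $|z-y|<q$. Then $0<z<q'$, so $n$
is exceptional and $|z\omega|\le3/4+q/q'\le4/5$. Since
$z\alpha=(zp+z\omega)/q$ and $\rho<1/(5q)$, the integer $z$ is a multiple $jq$ of
$q$, with $j\le j_*$. This contradicts $y\ge(j_*+1)q$. By item~2, therefore,
\begin{equation}
\label{iter}
\phi_y\le\lambda^{-q/11}\max_{|z-y|\le2q}\phi_z .
\end{equation}
At distance $s$ from the ends of the interval, \eqref{iter} can be applied
$1+\lfloor s/2q\rfloor$ times in succession. As $\phi\le1$, this interval
contributes at most $4q\sum_{i\ge1}\lambda^{-2iq/11}\le\sigma$.

Next let $y=jq+k$ with $1\le j\le j_*$ and $0\le k\le q$. Item~3 gives
\begin{equation}
\label{cell}
\phi_{jq+k}\le(h_k+\sigma)\phi_{jq}+(h_{q-k}+\sigma)\phi_{(j+1)q}.
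\end{equation}
By item~1, $\sum_{k=0}^q(h_k+\sigma)^2\le3\Sigma_n$. By item~4,
$\phi_{jq}\le\varepsilon_nj^{-2}$ for $1\le j\le j_*+1$. Hence these sites
contribute at most $C\varepsilon_n^2\Sigma_n$.

Finally let $q/2\le y\le q$. If $j_*=0$, then $\phi_q\le\lambda^{-q/11}$ by
\eqref{iter}, and item~1 bounds the contribution by $\sigma$. If $j_*\ge1$, then
\eqref{cell} with $j=0$ bounds it by $C(\sigma+\varepsilon_n^2\Sigma_n)$. This
proves \eqref{block}.

Now let $\lambda>e^{2\beta}$, so that $\varepsilon_n$ is exponentially small in
$q$. Only the case $q'>4q$ needs attention. By \eqref{cell} and item~4,
inequality \eqref{iter} holds on all of $[q,3q'/4]$ with a factor $e^{-cq}$ in
place of $\lambda^{-q/11}$. For $q\le y\le q'/2$ it can be applied at least
$y/(4q)$ times, so $\phi_y\le e^{-cy/4}$. Item~1 then covers $q/2\le y\le q$.
\end{proof}

\begin{proposition}
\label{prop:unique}
If $\lambda>0$ and $\lambda\ne1$, then $\M_\lambda$ has exactly one element. For
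$0<\lambda<e^{-2\beta}$, this measure has a positive real-analytic density, whose
$C^k$ norms are locally bounded in $\lambda$.
\end{proposition}

\begin{proof}
Let $0<\lambda<e^{-2\beta}$, and put $F=\sum\phi_ke(kt)$, where $\phi$ belongs to
the coupling $1/\lambda$. This function is analytic by
Proposition~\ref{prop:l2}, with locally uniform bounds, and nonnegative by
Lemma~\ref{lem:dual}. It satisfies $F^++F^-=(E-2\lambda\cos2\pi t)F$. A zero
would spread to a dense orbit, so $F>0$. Now $F^+/F$ solves \eqref{ricc}, and the
proof of Lemma~\ref{lem:EL} shows that $\mu/F^2$ is rotation invariant for every
$\mu\in\M_\lambda$. Hence $\mu$ is the normalization of $F^2dt$.

By item~1 of Lemma~\ref{lem:dual}, it remains to prove uniqueness for
$\lambda>1$. If only finitely many indices are exceptional, then
$e^{2\beta}\le\lambda^{2/5}$, and the same item reduces the claim to the case
just treated. Otherwise let $n\to\infty$ through exceptional indices, and let
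$\mu\in\M_\lambda$. We use Lemma~\ref{lem:est}.

By \eqref{conf}, $\int(\psi_k^t)^2d\mu=1$ for all $k$. So item~2 shows that the
nonresonant phases have measure at most $(4q+1)\lambda^{-2q/11}$. The resonant
phases lie in the disjoint intervals $I+k\alpha$, where $I=[-2\rho,2\rho]$ and
$-q/2<k\le q/2$. For $t\in I$ and $0\le k\le q/2$, items~1 and~3 give
$|\psi_k^t-h_k|\le2\sigma(1+\psi_q^t)$. The reflected sequence $\psi^t_{-k}$ is a
solution at phase $-t$ and obeys the corresponding bound. Taking norms in
$L^2(I,\mu)$ and using \eqref{conf}, we find
$$
\bigl|\mu(I+k\alpha)^{1/2}-h_{|k|}\,\mu(I)^{1/2}\bigr|\le4\sigma,\qquad|k|\le q/2 .
$$
Since $q\sigma\to0$, the measure $\mu$ is the weak$^*$ limit of the
normalizations of $\sum_{-q/2<k\le q/2}h_{|k|}^2\delta_{k\alpha}$. These do not
depend on $\mu$.
\end{proof}

\begin{theorem}[Trichotomy for problem \eqref{cv}]
\label{th:cv}
Let $g(v,w)=2\sqrt{vw}$, let $\alpha$ be irrational, and let $\lambda>0$. Every
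generalized minimizer has full support, and it is unique if $\lambda\neq1$.
Exactly one of the following holds:
\begin{enumerate}
\item[\rm(i)] $S(\lambda)<\infty$, and the minimizer is absolutely continuous;
\item[\rm(ii)] $S(1/\lambda)<\infty$, and the minimizer is purely atomic, with
atoms exactly at the points $k\alpha$, $k\in\Z$;
\item[\rm(iii)] $S(\lambda)=S(1/\lambda)=\infty$, and every minimizer is singular
continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
The series $S$ diverges on $[1,\infty)$, so the cases are exclusive. The operator
$H_{\lambda,0}$ has no eigenvalues for $\lambda<1$ \cite{Del} or for $\lambda=1$
\cite{J21}. Hence the equivalence in Proposition~\ref{prop:l2} holds for all
$\lambda>0$. Apply item~3 of Lemma~\ref{lem:dual} to $\lambda$ and to
$1/\lambda$. In case (iii) it excludes atoms and absolutely continuous parts. In
cases (i) and (ii) it provides a minimizer of the stated type, which is the only
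one by Proposition~\ref{prop:unique}.
\end{proof}


\section{Optimal control with two time delays}
\label{sec:oc}

We return to any cost satisfying $(A_1)$--$(A_2)$ and any $\alpha\in(0,1)$. The
optimal control problem is
\begin{equation}
\label{oc}
\min J(u)\quad\text{subject to}\quad
\dot x=Ax+Bu,\quad x(0)=0,\quad x(1)=\xi,\quad 0\le u\in L^1(0,1),
\end{equation}
where $A$ is an $N\times N$ matrix and $B\in\R^N$. We assume:
\begin{itemize}
\item[$(H_1)$] the pair $(A,B)$ is controllable, and the first equation of the
system is $\dot x_1=u$;
\item[$(H_2)$] $e^{A}$ is the identity.
\end{itemize}
By $(H_1)$, the argument $u(t-\tau_2)$ of the cost is the delayed derivative
$\dot x_1(t-\tau_2)$, as in \cite{BT}. The function $K(t)=e^{-At}B$ is
$1$-periodic, its components are linearly independent, and $K_1\equiv1$. The end
condition reads $\int Ku\,dt=\xi$.

Let $\mathcal C$ be the closed convex cone of all vectors $\int_\T K\,d\mu$. For
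$\xi\in\mathcal C$, an \emph{optimal control} is a measure that minimizes
$J(\mu)$ subject to $\int K\,d\mu=\xi$. It is \emph{ordinary} if it is absolutely
continuous. By Lemma~\ref{lem:relax}, optimal controls exist, and their cost
$\mathcal V(\xi)$ is convex and lower semicontinuous. For $c_n\to\infty$, the
penalized problems are
\begin{equation}
\tag{$\mathcal P_n$}
\inf\ J(u)+\frac{c_n}2\int_0^1|\dot x-Ax-Bu|^2dt,
\qquad x(0)=0,\quad x(1)=\xi,\quad 0\le u\in L^1(0,1),
\end{equation}
with $x$ absolutely continuous. We call $(x_n,u_n)$ \emph{approximate solutions}
if their costs exceed these infima by $o(1)$.

\begin{lemma}
\label{lem:pen}
Let $\xi$ be an interior point of $\mathcal C$.
\begin{enumerate}
\item The infimum of \eqref{oc} is $\mathcal V(\xi)$. Thus the solutions of
\eqref{oc} are the ordinary optimal controls.
\item There are $\xi_n\in\mathcal C$, with $|\xi_n-\xi|=O(1/c_n)$, such that
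$(x,u)\mapsto u$ is a bijection from the solutions of $(\mathcal P_n)$ onto the
ordinary optimal controls for $\xi_n$.
\item For approximate solutions, $u_n$ is bounded in $L^1$,
$\dot x_n-Ax_n-Bu_n\to0$ in $L^2$, and every weak$^*$ cluster point of $u_n\,dt$
on $\T$ is an optimal control for $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The targets reached by $L^1$ controls form a dense convex subset of
$\mathcal C$, which therefore contains the interior. The infimum of \eqref{oc} is
a finite convex function of the target, hence continuous in the interior. Now
mollify an optimal control and use Lemma~\ref{lem:relax}.

2) Let $W=\int_0^1e^{At}e^{A^*t}dt$ and $|\zeta|_W^2=\langle W^{-1}\zeta,\zeta\rangle$.
For fixed $u$, the integral in $(\mathcal P_n)$ has a unique minimizer $x$, and
its minimum is $|\xi-\int Ku\,dt|_W^2$. By Lemma~\ref{lem:relax}, the infimum of
$(\mathcal P_n)$ equals
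$$
\min_{\zeta\in\mathcal C}\ \mathcal V(\zeta)+\frac{c_n}2|\xi-\zeta|_W^2 .
$$
This strictly convex problem has a unique minimizer $\xi_n$, which gives the
bijection. If $\eta$ is a subgradient of $\mathcal V$ at $\xi$, then
$\frac{c_n}2|\xi-\xi_n|_W^2\le\mathcal V(\xi)-\mathcal V(\xi_n)\le|\eta||\xi-\xi_n|$.

3) The penalized cost of $(x_n,u_n)$ is at most $\mathcal V(\xi)+o(1)$. This
bounds $u_n$ in $L^1$ and forces the residuals to zero, so $\int Ku_n\,dt\to\xi$.
Lower semicontinuity of $J$ gives the last claim.
\end{proof}

Commensurable delays do not change Neustadt's conclusion \cite{Neu}.

\begin{proposition}
\label{prop:rat}
If $\alpha=p/q$ in lowest terms, then every $\xi\in\mathcal C$ has an optimal
control with at most $(N+1)q$ atoms and no other part.
\end{proposition}

\begin{proof}
We may assume $\xi_1=1$. Disintegrate an optimal control into probability
measures $\nu$ carried by single orbits of the rotation, each of $q$ points. Both
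$G$ and the constraint are the averages of their values on these measures. The
points $(\int K\,d\nu,G(\nu))$ form a compact subset of an affine space of
dimension $N$. By Carath\'eodory's theorem, $N+1$ of them suffice.
\end{proof}

For almost every ratio of the delays the situation is different. The
factorization of the linearized equation in the next proof is the device of
Kozlov \cite{Koz} and of Levi and Moser \cite{LM}.

\begin{theorem}[Existence and penalty convergence for Diophantine delays]
\label{th:kam}
Assume $(A_1)$, $(A_2)$, $(H_1)$, $(H_2)$, and that $\|k\alpha\|\ge ck^{-s}$ for
some $c,s>0$ and all $k\ge1$. Then the targets having an optimal control with a
positive density $u\in C^\infty(\T)$ form a nonempty open cone. For each such
target, $u\,dt$ is the only optimal control. Moreover, $(\mathcal P_n)$ has
exactly one solution $(x_n,u_n)$ for large $n$, and $\|u_n-u\|_{C^k}=O(1/c_n)$
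for every $k$.
\end{theorem}

\begin{proof}
For positive $u\in C^\infty(\T)$ and $\eta\in\R^N$, put
$$
\Phi(u)=\partial_1g(u,u^+)+\partial_2g(u^-,u),\qquad
\Psi(u,\eta)=\Bigl(\Phi(u)-\langle\eta,K\rangle,\ \int Ku\,dt\Bigr).
$$
If $u$ is optimal for $\xi$, the multiplier rule gives $\Psi(u,\eta)=(0,\xi)$ for
some $\eta$. Conversely, suppose that this equation holds. By $(A_1)$--$(A_2)$,
$$
g(v,w)\le\partial_1g(u,u^+)\,v+\partial_2g(u,u^+)\,w,
$$
with equality exactly when $(v,w)$ is proportional to $(u,u^+)$. So every
admissible $\mu$ satisfies $G(\mu)\le\int\Phi(u)\,d\mu=\langle\eta,\xi\rangle$,
with equality exactly when $\mu/u$ is rotation invariant. As $\alpha$ is
irrational and the mass is fixed, this means $\mu=u\,dt$.

The set of targets in question is therefore
$\{\xi:(0,\xi)\in\operatorname{range}\Psi\}$. It is a cone, and it contains
$\int K\,dt$, because $\Phi(1)$ is a multiple of $K_1$. To see that it is open we
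use the Nash--Moser theorem \cite[Theorem~III.1.1.1]{Ham}: a smooth tame map
whose derivative is invertible at every point, with a smooth tame family of
inverses, has smooth tame local inverses. The map $\Psi$ is smooth tame.

Write $\nabla v=v^+-v$ and $a=uu^+\partial_1\partial_2g(u,u^+)>0$. Euler's
relations for the homogeneous function $g$ give, at every positive $u$,
$$
u\,D\Phi(u)(uv)=a\nabla v-(a\nabla v)^-=:\mathcal Lv .
$$
By the Diophantine condition, $\nabla$ has a tame inverse $R$ on functions of
mean zero. If $f$ has mean zero, the solutions of $\mathcal Lv=f$ are
$v=v_0+R\bigl((Rf^++b)/a\bigr)$. Here $v_0$ is any constant, and the constant $b$
is fixed by $\int(Rf^++b)/a\,dt=0$. The equation
$D\Psi(u,\eta)(uv,\zeta)=(f,y)$ reads
$$
\mathcal Lv=u\,(f+\langle\zeta,K\rangle),\qquad\int Kuv\,dt=y .
$$
It thus reduces to $N+1$ linear equations for $(v_0,\zeta)$: the first right-hand
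side must have mean zero, and the second equation must hold. This square system
is nonsingular. Indeed, if $f=0$ and $y=0$, then
$$
-\int a(\nabla v)^2dt=\int v\,\mathcal Lv\,dt=\Bigl\langle\zeta,\int Kuv\,dt\Bigr\rangle=0 .
$$
So $v$ is constant, $v=0$ because $\int uv\,dt=0$, and then $\zeta=0$ by
controllability. The inverse of $D\Psi$ is built from $R$, translations,
integrals, pointwise smooth operations and the inversion of this matrix. Hence it
is smooth tame.

It follows that the cone is open and that $u$ depends smoothly on $\xi$. Item~2
of Lemma~\ref{lem:pen} gives the statements about $(\mathcal P_n)$.
\end{proof}

We now specialize to problem \eqref{model}. Here $g(v,w)=2\sqrt{vw}$ and
$K(t)=(1,e(-t))\in\R\times\mathbb C$. Scaling and translation on $\T$ reduce
every interior target to $(1,r)$ with $0\le r<1$. For $r=0$ the control
$u\equiv1$ is optimal, and it is the only one when $\alpha$ is irrational. Let
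$\mathcal G(r)=3-\mathcal V(1,r)$ be the optimal value of $G$. It is an even
concave function on $[-1,1]$, and by translation invariance
\begin{equation}
\label{legendre}
\max\mathcal E_\lambda=\max_{0\le r\le1}\bigl(\mathcal G(r)+2\lambda r\bigr).
\end{equation}

\begin{lemma}
\label{lem:mult}
Let $\alpha$ be irrational. Then $\mathcal G$ is differentiable on $[0,1)$, and
$\lambda(r)=-\mathcal G'(r)/2$ is a continuous nondecreasing map of $[0,1)$ onto
$[0,\infty)$ that vanishes only at $r=0$. Every optimal control for $(1,r)$
belongs to $\M_{\lambda(r)}$.
\end{lemma}

\begin{proof}
If $-2\lambda\le0$ is a supergradient of $\mathcal G$ at $r$, then the optimal
controls for $(1,r)$ belong to $\M_\lambda$, by \eqref{legendre}. Suppose that
$\mu\in\M_\lambda\cap\M_{\lambda'}$. By Lemma~\ref{lem:EL}, $m_\lambda$ and
$m_{\lambda'}$ agree $\mu$-almost everywhere, and so do their translates. Then
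$(\lambda-\lambda')\cos2\pi t$ is constant on the support of $\mu$, by
\eqref{ricc}. That support is $\T$, so $\lambda=\lambda'$. Hence the even concave
function $\mathcal G$ is $C^1$ on $(-1,1)$. The set $\M_0$ contains only Lebesgue
measure, so $\lambda(r)>0$ for $r>0$. Finally, the maximum in \eqref{legendre} is
not attained at $r=1$, where the only admissible measure is $\delta_0$. Thus
every $\lambda\ge0$ is a value of the map.
\end{proof}

By \eqref{legendre}, $\lambda(r)$ is the coupling at which $2r$ is a subgradient
of $E$. We can now state the main result.

\begin{theorem}[Existence and penalty convergence for the oscillator]
\label{th:main}
Consider problem \eqref{model} with $\tau_1+\tau_2=1$ and $0<r<1$. If
$\tau_1=p/q$ in lowest terms, the optimal control is unique and consists of $q$
impulses. If $\tau_1$ is irrational, let $\lambda=\lambda(r)$, and let $S$ and
$\beta$ be given by \eqref{series}. Then the optimal control is unique when
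$\lambda\ne1$, and:
\begin{enumerate}
\item[\rm(i)] if $S(\lambda)<\infty$, it is ordinary;
\item[\rm(ii)] if $S(1/\lambda)<\infty$, it consists of impulses at all the times
$k\tau_1$ modulo $1$, $k\in\Z$;
\item[\rm(iii)] otherwise, every optimal control is singular continuous with full
support.
\end{enumerate}
In particular, \eqref{model} has a solution in $L^1$ if and only if $\tau_1$ is
irrational and $S(\lambda)<\infty$. For irrational $\tau_1$, the penalty method
behaves as follows.
\begin{itemize}
\item If $\lambda<e^{-2\beta}$, then $(\mathcal P_n)$ has exactly one solution
for large $n$. Its control converges in every $C^k$ to the optimal control, which
is positive and real-analytic.
\item If $\lambda>e^{-2\beta}$, then $(\mathcal P_n)$ has no solution for large
$n$.
\item For approximate solutions, $(x_n)$ has a uniformly convergent subsequence
in cases {\rm(i)} and {\rm(iii)}, and none in case {\rm(ii)}. In cases {\rm(ii)}
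and {\rm(iii)}, $\|u_n\|_{L^2}\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau_1=p/q$. By \eqref{legendre}, all optimal controls maximize
$\mathcal E_\lambda$ for one $\lambda\ge0$. Maximizers of $\mathcal E_0$ satisfy
$\mu^+=\mu$ and thus have $r=0$, so $\lambda>0$. Disintegrate as in
Proposition~\ref{prop:rat}. On the orbit of $\theta$, the maximum of
$\mathcal E_\lambda$ is the largest eigenvalue of $H_{\lambda,\theta}$ on
$q$-periodic sequences. By $(F_3)$, this is the largest root of
$\Delta(E)=2+2\lambda^q\cos2\pi q\theta$, which is greatest exactly when
$q\theta\in\Z$. So the control is carried by the orbit of $0$. By the
Perron--Frobenius theorem it is unique and charges all $q$ points.

Let $\tau_1$ be irrational. Uniqueness and (i)--(iii) follow from
Lemma~\ref{lem:mult} and Theorem~\ref{th:cv}, and the existence criterion follows
from item~1 of Lemma~\ref{lem:pen}. For large $n$, the targets $\xi_n$ of that
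lemma reduce to $(1,r_n)$ with $r_n\to r$, so $\lambda(r_n)\to\lambda$.

If $\lambda<e^{-2\beta}$, Proposition~\ref{prop:unique} shows that each such
$\xi_n$ has a unique optimal control, and that these controls are bounded in
every $C^k$. They converge weak$^*$ to the optimal control for $\xi$, hence in
every $C^k$. If $\lambda>e^{-2\beta}$, then $S(\lambda(r_n))=\infty$ for large
$n$, so $\xi_n$ has no ordinary optimal control.

Now take approximate solutions, and use item~3 of Lemma~\ref{lem:pen}. A
subsequence of $(u_n)$ bounded in $L^2$ would produce an ordinary optimal
control, which is impossible in cases (ii) and (iii). Every subsequence has a
further one along which $u_n\,dt$ converges weak$^*$ to an optimal control $\mu$.
If $\mu$ has no atoms, the primitives of $u_n$ converge uniformly, and so do the
states, by variation of constants. If $\mu$ has an atom in $(0,1)$, the first
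components of the states cannot converge uniformly, since their limit would have
a jump.
\end{proof}

For almost every $\tau_1$ we have $\beta=0$, and the three cases are $\lambda<1$,
$\lambda>1$ and $\lambda=1$. The last one occurs at $r=E(1)/4$, because
$E(\lambda)=\lambda E(1/\lambda)$ makes $E(1)/2$ a subgradient of $E$ at $1$. If
$0<\beta<\infty$, each case occurs on a nonempty open set of targets. If
$\beta=\infty$, which holds on a residual set of delays, case (iii) occurs for
all $0<r<1$.

The trichotomy is not caused by the infinite slope of the square root. Fix an
irrational $\tau_1$ and a target, and replace $g$ by $\min(2\sqrt{vw},Mv,Mw)$
with $M\ge2(E+2\lambda)$. This does not increase $G$, and by Lemma~\ref{lem:EL}
it leaves $G$ unchanged at the optimal controls. So the optimal controls stay the
same. They do not depend on $\gamma$ either, since the mass is prescribed. For
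$\gamma>2M$, the new cost is convex, Lipschitz, and at least $(\gamma-2M)u(t)$,
which is the growth considered in \cite{BT}.


\section{Conclusion}
\label{sec:conc}

Under linear growth, the existence of an optimal control can depend on the
arithmetic of the delays. In the class studied here, commensurable delays always
admit an optimum with finitely many impulses. Diophantine delays give a unique
and smooth optimum on an open cone of targets, and the penalty method finds it.
For the oscillator \eqref{model} with incommensurable delays, the series
\eqref{series} determines the type of the optimal control for every interior
target, including the borderline ones.

Our proofs use that the horizon equals $\tau_1+\tau_2$ and is a period of the
free motion. The same functional on the circle describes periodic problems with a
single control delay, where no relation between delay and period is needed. We
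have not treated longer horizons or delays in the dynamics. We also do not know
whether the optimal control is unique at the critical value $\lambda=1$.


\end{document}
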